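# Complexity bounds of trust-region methods with one weighted Hessian per evaluation for convex multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of the maximum of $m$ convex objectives with $L_1$-Lipschitz gradients and $L_2$-Lipschitz Hessians. An evaluation returns all function values and gradients, but only one weighted sum of the Hessians. Given a bound $D$ on the distance to a minimizer, deterministic accelerated trust-region methods reach accuracy $\epsilon\le L_1D^2$ in

$$\tilde{\mathcal O}\Big(\min\Big\{(L_1D^2/\epsilon)^{1/3}+(L_2D^3/\epsilon)^{2/7},\ m^{2/7}(1+L_2D^3/\epsilon)^{2/7}\Big\}\Big)$$

evaluations. Conversely, in sufficiently high dimension, every deterministic method needs $\Omega(\min\{(L_1D^2/\epsilon)^{1/3},m^{2/7}\})$ evaluations, even for quadratic objectives. For quadratics this determines the dimension-free deterministic complexity up to logarithms. At high accuracy it grows like $m^{2/7}$, compared with $\sqrt m$ for interior-point methods. The same exponents govern the search for an approximate Pareto critical point in the initial level set of the maximum. Only evaluations are counted, not arithmetic operations.

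**Keywords:** trust-region methods, multiobjective optimization, worst-case complexity, Hessian of the Lagrangian, lower bounds

**AMS Subject Classification (2020):** 90C25, 90C29, 90C47, 90C60

## 1 Introduction

A multiobjective problem asks for a compromise between several criteria. We consider

$$\min_{x\in\mathbb R^n}F(x)=(f_1(x),\dots,f_m(x)),\tag{1}$$

with $m\ge2$ smooth convex components, and its scalarization

$$\min_{x\in\mathbb R^n}\phi(x),\qquad \phi(x)=\max_{i\in I}f_i(x),\quad I=\{1,\dots,m\}.\tag{2}$$

The trust-region method TRMP of Villacorta, Oliveira and Soubeyran [2] approaches (1) through (2), using the model

$$\max_{i\in I}\{f_i(x)+\nabla f_i(x)^\top d\}+\tfrac12d^\top Hd.\tag{3}$$

Its worst-case complexity (WCC) was studied in [5] for nonconvex objectives. Garmanjani [1] considered convex and strongly convex objectives and reported bounds of order $\epsilon^{-1}$ and $\log\epsilon^{-1}$. These analyses use only the boundedness of $H$.

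Model (3) contains $m$ gradients but a single matrix. The natural choice of this matrix is the Hessian of the Lagrangian,

$$H(x,w)=\sum_{i\in I}w_i\nabla^2f_i(x).$$

Values, gradients and one such matrix are also what sequential quadratic programming and interior-point solvers request at each iteration. We call this information an *evaluation*, and we ask how many evaluations are needed to solve (2).

Let $L_1$ and $L_2$ be Lipschitz constants of the gradients and Hessians, let $D$ bound the distance to a minimizer of $\phi$, and put

$$K_1=L_1D^2/\epsilon,\qquad K_2=L_2D^3/\epsilon .$$

Without Hessians, $\mathcal O(1+K_1^{1/2})$ evaluations suffice to minimize $\phi$ within $\epsilon$ [6, Section 2.3]; see [7] for a related multiobjective method. For one objective, second-order methods attain the order $K_2^{2/7}$ up to a logarithm [11], and this exponent is optimal [12]. The second-order methods of [4, 9, 10] use all $m$ Hessians, at a price of $m$ evaluations per iteration.

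For quadratic objectives, interior-point methods need $\tilde{\mathcal O}(\sqrt m)$ evaluations [13]. For a maximum of least-squares losses, $\tilde{\mathcal O}(m^{1/3}\epsilon^{-2/3})$ linear systems give relative accuracy $\epsilon$ [14]. General second-order saddle-point methods (see [15]) also use this information, with bounds polynomial in $1/\epsilon$. The multiobjective lower bounds of [8] concern first-order methods and are lifted from single-objective instances.

We prove three results.

1. An accelerated trust-region method based on a smoothed form of (3) needs $\tilde{\mathcal O}(1+K_1^{1/3}+K_2^{2/7})$ evaluations (Theorem 3.1). Here $m$ enters only through logarithms.
2. A second method needs $\tilde{\mathcal O}(m^{2/7}(1+K_2)^{2/7})$ evaluations (Theorem 3.2). Here $L_1$ enters only through logarithms. For quadratics, so does $\epsilon$.
3. In sufficiently high dimension, every deterministic method needs $\Omega(\min\{K_1^{1/3},m^{2/7}\})$ evaluations on convex quadratics (Theorem 5.1).

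Consequently, for $K_1\ge1$, the dimension-free deterministic complexity is, up to logarithms,

$$\min\{K_1^{1/3},m^{2/7}\}\quad\text{for quadratics},\qquad K_1^{1/3}+\min\{K_1^{1/2},K_2^{2/7}\}\quad\text{whenever }m\ge K_1^{7/6}.$$

With many objectives, one weighted Hessian thus improves the first-order exponent $1/2$ to $1/3$, but not to the single-objective exponent $2/7$. To our knowledge, neither this exponent nor the growth rate $m^{2/7}$ was known.

The results have three limitations. First, the auxiliary convex programs are assumed to be solved exactly and are not charged for; in the second method they include semidefinite programs. Second, the lower bound $m^{2/7}$ uses a dimension exponential in $m$; in dimension $\mathcal O(m^{1/4})$ we prove $m^{1/4}$. Third, for nonquadratic objectives with $m<K_1^{7/6}$, we do not determine the joint dependence on $m$ and $\epsilon$.

Several tools come from earlier work. The outer iteration is a variant of ball-oracle acceleration [16], which builds on [11]. Its application to a smoothed maximum appears in [17], and a radius of order $\sqrt{\epsilon/L_1}$ appears in [18]. The inner analysis resembles that of Newton's method under Hessian stability [19], but requires no stability of the weights. The second method combines a logarithmic barrier with the exponential multiplier method [20], and uses a Reed–Solomon sketch [21, 22]. The lower bound uses a resisting oracle [23] and a chain with links in different objectives, as in [17].

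Section 2 presents the algorithm and its basic properties. Section 3 treats the convex case. Section 4 treats strong convexity and Pareto criticality. Section 5 proves the lower bounds, and Section 6 concludes.

**Notation.** The norm $\|\cdot\|$ is Euclidean or spectral, and $\|d\|_G^2=d^\top Gd$. For symmetric matrices, $\preceq$ is the semidefinite order. We write $J$ for the Jacobian of $F$, $\Lambda$ for the unit simplex of $\mathbb R^m$, and $t_\pm=\max\{\pm t,0\}$. Put

$$M=\max_i\|\nabla f_i(x_0)\|+L_1D,\qquad V=M+L_2D^2 .$$

The symbol $\tilde{\mathcal O}$ hides an absolute constant and a fixed power of $\log(m+VD/\epsilon)$. When $\epsilon$ is a criticality tolerance, $V/\epsilon$ replaces $VD/\epsilon$. Under $\mu$-strong convexity, $V/(\mu D)$ is added inside the logarithm.

## 2 The algorithm and some preliminary results

**Assumption 2.1** *Each $f_i$ is convex and twice continuously differentiable. For all $x,y$,*

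$$\|\nabla^2f_i(x)\|\le L_1,\qquad\|\nabla^2f_i(x)-\nabla^2f_i(y)\|\le L_2\|x-y\|.$$

**Assumption 2.2** *The function $\phi$ has a minimizer $x_*$ with $\|x_0-x_*\|\le D$.*

We write $\phi_*=\phi(x_*)$. The constants $L_1>0$, $L_2\ge0$ and $D>0$ are known. All gradients are bounded by $M$ on the closed ball $B(x_0;D)$.

**Definition 2.1** *An evaluation at $(x,w)\in\mathbb R^n\times\mathbb R^m$ returns $F(x)$, $J(x)$ and $H(x,w)$.*

Our algorithms use only nonnegative weights. The lower bounds allow arbitrary weights.

Pareto criticality is measured, as in [1, 3], by

$$\omega(x)=-\min_{\|d\|\le1}\max_{i\in I}\nabla f_i(x)^\top d=\min_{w\in\Lambda}\|J(x)^\top w\|.\tag{4}$$

The second expression shows that $\omega$ is $L_1$-Lipschitz and that $\omega(x)\le\operatorname{dist}(0,\partial\phi(x))$.

**Remark 2.1** This inequality can be strict. For $f_{1,2}(x)=(x\pm1)^2$, we have $\omega(1/2)=0$ and $\partial\phi(1/2)=\{3\}$. We therefore do not use the identification of $\omega$ with a subgradient norm in [1, Lemma 3.1].

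### 2.1 The outer iteration

Let $G\succ0$, let $\Psi:\mathbb R^n\to\mathbb R$ be convex, and let $X$ be a compact convex set of $G$-diameter at most $R$.

**Algorithm 2.1 (accelerated trust-region cycle)**

**Step 0: Initialization.** Take $x\in X$, a positive number $\eta\ge\Psi(x)-\min_X\Psi$, and an integer $N\ge1$. Set $z=x$ and

$$\Delta=\frac{R}{N^{3/2}},\qquad\alpha=\frac{N^2\eta}{4R^2},\qquad\delta=\frac{\eta}{300N^2}.$$

Perform Steps 1 and 2 a total of $4N$ times, and return $x$.

**Step 1: Step calculation.** Set $y=x+(z-x)/N$ and

$$P(u)=\Psi(u)+\tfrac\alpha2\|u-y\|_G^2,\qquad X_y=\{u\in X:\|u-y\|_G\le\Delta\}.$$

Find $u\in X_y$ with $P(u)\le\min_{X_y}P+\delta$.

**Step 2: Acceptance.** If $P(u)\le\Psi(x)-\eta/(4N)$, the iteration is *successful*, and $x$ is replaced by $u$. Otherwise it is *unsuccessful*, and $z$ is replaced by the $G$-projection of $z+N(u-y)$ onto $X$.

**Lemma 2.1** *The output of Algorithm 2.1 satisfies $\Psi(x)-\min_X\Psi\le\eta/2$.*

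**Proof.** All norms in this proof are $G$-norms. Suppose the claim fails. Since $\Psi(x)$ never increases, the gap exceeds $\eta/2$ throughout, and fewer than $2N$ iterations are successful.

Consider an unsuccessful iteration. Let $\hat x$ minimize $\Psi$ on $X$, let $\bar u$ minimize $P$ on $X_y$, and put $\hat u=x+(\hat x-x)/N\in X$. Convexity and the failed test give

$$\Psi(\hat u)\le\Psi(x)-\frac{\eta}{2N}\le P(\bar u)+\delta-\frac\eta{4N}\le P(\bar u)-\frac{\alpha\Delta^2}{2},$$

because $\alpha\Delta^2=\eta/(4N)$.

The point $y$ is a Slater point for the trust-region constraint. Hence, for some $\nu\ge0$, the point $\bar u$ minimizes $P+\frac\nu2(\|\cdot-y\|^2-\Delta^2)$ on $X$, with minimum $P(\bar u)$. This function is $(\alpha+\nu)$-strongly convex. Evaluating it at $\hat u$ gives

$$\|\hat u-\bar u\|^2\le\|\hat u-y\|^2-\Delta^2 .$$

Since $N(y-\hat u)=z-\hat x$, it follows that

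$$\|z+N(\bar u-y)-\hat x\|^2\le\|z-\hat x\|^2-R^2/N.$$

Strong convexity also gives $N\|u-\bar u\|\le N\sqrt{2\delta/\alpha}\le R/(6N)$. The projection does not increase the distance to $\hat x$. Therefore $\|z-\hat x\|^2$ decreases by at least

$$\frac{R^2}N-\frac{R^2}{3N}-\frac{R^2}{36N^2}\ge\frac{R^2}{2N}.$$

At most $2N$ iterations are thus unsuccessful. The total is less than $4N$, a contradiction. ∎

### 2.2 Smoothed maxima and the inner iteration

Let $\tau_i>0$. Let $h_i$ be $C^2$ functions such that $h_i'$ maps $\mathbb R$ onto $(0,\infty)$ and $0<h_i''\le h_i'/\tau_i$. We call

$$S(a)=\min_{t\in\mathbb R}\Big\{t+\sum_ih_i(a_i-t)\Big\},\qquad a\in\mathbb R^m,\tag{5}$$

a *smoothed maximum with scales* $\tau_i$.

The function $S$ is convex. At the minimizing $t$, its gradient is $w=(h_i'(a_i-t))_i\in\Lambda$. Hence $S$ is nondecreasing, is $1$-Lipschitz in the maximum norm, and satisfies $S(a+c\mathbf 1)=S(a)+c$. Keeping $t$ fixed and integrating $(\log h_i')'\le1/\tau_i$ gives

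$$S(a+z)\le S(a)+\sum_iw_i\tau_i\,(e^{z_i/\tau_i}-1)\qquad\text{for all }z\in\mathbb R^m.\tag{6}$$

The next inequality explains why one weighted Hessian is useful. It places no restriction on $b$, so the weights may change arbitrarily along a step.

**Lemma 2.2** *Let $a,b\in\mathbb R^m$ and $w=\nabla S(a)$. Suppose that $q,\hat q\in\mathbb R^m_+$ satisfy $w^\top q=w^\top\hat q$ and $|q_i-\hat q_i|\le\tau_i/2$ for all $i$. Then*

$$S(a+b/2+q/4)\le\tfrac12S(a)+\tfrac12S(a+b+\hat q).$$

**Proof.** By convexity, it suffices to prove $S(a+q/2-\hat q)\le S(a)$. Put $v=q-\hat q$. Since $\hat q\ge v_-$ componentwise,

$$q/2-\hat q\le z:=v_+/2-v_- .$$

If $v_i\ge0$, then $\tau_i(e^{z_i/\tau_i}-1)\le z_i+z_i^2/\tau_i\le\frac58v_i$. If $v_i<0$, then $\tau_i(e^{z_i/\tau_i}-1)\le z_i+z_i^2/(2\tau_i)\le-\frac34|v_i|$. As $w^\top v_+=w^\top v_-$, inequality (6) gives $S(a+z)\le S(a)$. Monotonicity completes the proof. ∎

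Now let $Y$ be a compact convex set, and let $r$ be a known quadratic with $\nabla^2r\succeq\alpha\,\mathrm{Id}$. We wish to minimize $P=S\circ F+r$ on $Y$. At $x\in Y$, put $w=\nabla S(F(x))$. Call matrices $B_1,\dots,B_m$ *admissible* if

$$B_i\succeq0,\qquad\sum_iw_iB_i=H(x,w),\qquad|d^\top(B_i-\nabla^2f_i(x))d|\le\tau_i\quad(i\in I,\ d\in Y-x).\tag{7}$$

They define the convex model

$$\hat P(d)=S\Big(\big(f_i(x)+\nabla f_i(x)^\top d+\tfrac12d^\top B_id\big)_{i\in I}\Big)+r(x+d).$$

An *inner step* minimizes $\hat P$ on $Y-x$, obtaining $\hat d$, and moves to $x^+=x+\hat d/2$. It uses two evaluations: one to find $w$ and one to obtain $H(x,w)$.

**Lemma 2.3** *Let Assumption 2.1 hold, and suppose $L_2\operatorname{diam}Y\le\alpha$. An inner step with admissible matrices satisfies*

$$P(x^+)-\min_YP\le\tfrac34\big(P(x)-\min_YP\big).$$

**Proof.** Fix $d\in Y-x$. Lemma 2.2 applies to

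$$a=F(x),\quad b=J(x)d,\quad q_i=\tfrac12d^\top\nabla^2f_i(x)d,\quad\hat q_i=\tfrac12d^\top B_id,$$

and also with $q$ and $\hat q$ exchanged. The second-order Taylor error of each $f_i$ along $d$ is at most $L_2\|d\|^3/6$. Moreover, $r(x+d/2)\le\frac12r(x)+\frac12r(x+d)-\frac\alpha8\|d\|^2$. Hence

$$P(x+d/2)\le\tfrac12P(x)+\tfrac12\hat P(d)+\tfrac{L_2}{48}\|d\|^3-\tfrac\alpha8\|d\|^2,$$

$$\hat P(d/2)\le\tfrac12P(x)+\tfrac12P(x+d)+\tfrac{L_2}{12}\|d\|^3-\tfrac\alpha8\|d\|^2.$$

In each line the last two terms have a nonpositive sum. Apply the second line with $x+d$ minimizing $P$ on $Y$. It gives $\hat P(\hat d)\le\frac12P(x)+\frac12\min_YP$. Then apply the first line with $d=\hat d$. ∎

## 3 WCC under convexity

### 3.1 A bound with logarithmic dependence on $m$

We first take all $B_i$ equal to $H(x,w)$. Apart from $r$, the model is then (3) with a smoothed maximum.

**Theorem 3.1** *Let Assumptions 2.1 and 2.2 hold. A deterministic method finds $x$ with $\phi(x)-\phi_*\le\epsilon$ in $\tilde{\mathcal O}(1+K_1^{1/3}+K_2^{2/7})$ evaluations.*

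**Proof.** We may assume $\epsilon<MD$, since otherwise $x_0$ suffices. Put $\tau=\epsilon/(2\log m)$ and $h_i(s)=\tau e^{s/\tau-1}$. Then $S(a)=\tau\log\sum_ie^{a_i/\tau}$, and $\Psi=S\circ F$ satisfies $\phi\le\Psi\le\phi+\epsilon/2$.

Use Algorithm 2.1 with $G=\mathrm{Id}$, $X=B(x_0;D)$, $R=2D$ and

$$N=\big\lceil(32K_1\log m)^{1/3}+(128K_2)^{2/7}\big\rceil .$$

Start from $x_0$ with $\eta=MD$. Halve $\eta$ after each cycle, and stop when $\eta\le\epsilon/2$. By Lemma 2.1, the final point has $\phi(x)-\phi_*\le\epsilon$.

Every cycle has $\eta>\epsilon/2$, so the choice of $N$ gives

$$L_1(2\Delta)^2=\frac{16L_1D^2}{N^3}\le\tau,\qquad 2L_2\Delta=\frac{4L_2D}{N^{3/2}}\le\frac{N^2\eta}{16D^2}=\alpha .$$

Both $H(x,w)$ and $\nabla^2f_i(x)$ lie between $0$ and $L_1\mathrm{Id}$. Thus $B_i=H(x,w)$ is admissible on $Y=X_y$, and Lemma 2.3 applies.

The gap of $P$ at $y$ is at most $2MD$. Step 1 therefore takes $\mathcal O(\log(2MDN^2/\epsilon))$ inner steps. There are $4N$ iterations per cycle and $\mathcal O(\log(2MD/\epsilon))$ cycles. ∎

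### 3.2 A bound with logarithmic dependence on $L_1$

The second method adapts the scales and the trust-region norm to the problem. In that norm, $k$ prescribed evaluations determine all the Hessians within a scaled error of order $m/\sqrt k$. Algorithm 2.1 then needs about $(m/\sqrt k)^{1/3}$ iterations. The two costs balance at $k=m^{2/7}$.

We first treat a regularized problem on a region where the Hessians vary little.

**Proposition 3.1** *Let Assumption 2.1 hold. Let $Y$ be a compact convex set of diameter at most $\rho$. Let $r$ be a known quadratic with Hessian $\alpha\,\mathrm{Id}$, where $\alpha>0$ and $L_2\rho\le\alpha$. Suppose that the gradients of $g_i=f_i+r$ are bounded by $M'$ on $Y$. Then $\max_ig_i$ can be minimized on $Y$ within $\delta$, deterministically, in*

$$\mathcal O\Big(m^{2/7}\log^4\Big(m+\frac{L_1}\alpha+\frac{M'\rho}\delta+\frac{M'}{\alpha\rho}\Big)\Big)$$

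*evaluations.*

**Proof.** Write $g_w=\sum_iw_ig_i$. Let $u_*$ and $g_*$ be the minimizer and minimum of $\max_ig_i$ on $Y$. By the minimax theorem and strong convexity, there is $\lambda\in\Lambda$ with

$$g_\lambda(u)\ge g_*+\tfrac\alpha2\|u-u_*\|^2\qquad(u\in Y).\tag{8}$$

The vector $\lambda$ is used only in the analysis.

*Part 1: the stages.* A stage starts with a center $c\in Y$, a number $\Gamma>0$ and a positive vector $\sigma\in\mathbb R^m$. Put

$$G=\frac1m\sum_i\frac{\nabla^2f_i(c)}{\sigma_i}+\frac\alpha\Gamma\,\mathrm{Id}.$$

We maintain two properties.

- **(A)** $\lambda^\top\sigma\le\Gamma$, and $\sigma_i\ge\Gamma/4$ for all $i$.
- **(B)** If $u\in Y$ and $g_i(u)\le g_*+\Gamma+\sigma_i$ for all $i$, then $\|u-c\|_G\le20$.

Both hold initially with any $c\in Y$ and $\sigma_i=\Gamma=(L_1+\alpha)\rho^2$.

Within a stage, set

$$\ell=\log(1+16m),\qquad\beta=\frac\Gamma{8m},\qquad\tau_i=\frac{\sigma_i}{8\ell}.$$

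Let $h_i'$ be the inverse of the increasing bijection

$$s_i(v)=\tau_i\log\Big(1+\frac{\sigma_iv}\beta\Big)-\frac\beta v,\qquad s_i:(0,\infty)\to\mathbb R .$$

With $\theta=\sigma_iv/\beta$, we have $vs_i'(v)=\tau_i\theta/(1+\theta)+\sigma_i/\theta\ge\tau_i$. Thus (5) is a smoothed maximum with scales $\tau_i$. Define

$$\Psi=S(g_1,\dots,g_m)=S\circ F+r .$$

The stage computes $c^+\in Y$ with

$$\Psi(c^+)\le\min_Y\Psi+\beta/50.\tag{9}$$

With $w=\nabla S(F(c^+))$, it then sets

$$\Gamma^+=\Gamma/2,\qquad\sigma_i^+=\beta/w_i+\Gamma/8 .$$

*Part 2: the exact minimizer.* Let $\bar u$ minimize $\Psi$ on $Y$. Let $\bar t$ and $\bar w$ be the minimizer and weights in (5) at $(g_i(\bar u))_i$. Since $\nabla\Psi(\bar u)=\nabla g_{\bar w}(\bar u)$, the point $\bar u$ also minimizes $g_{\bar w}$ on $Y$. In particular,

$$g_{\bar w}(\bar u)\le g_*\le g_\lambda(\bar u).$$

Put $\theta_i=\sigma_i\bar w_i/\beta$ and $\bar\theta=\max_i\theta_i$. Average the identities $g_i(\bar u)=\bar t+s_i(\bar w_i)$ with weights $\bar w$, and then with weights $\lambda$. Using (A), we obtain

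$$g_{\bar w}(\bar u)=\bar t-\frac\Gamma8+\frac\beta{8\ell}\sum_i\theta_i\log(1+\theta_i),\tag{10}$$

$$g_\lambda(\bar u)\le\bar t+\frac\Gamma{8\ell}\log(1+\bar\theta)-\beta\sum_i\frac{\lambda_i}{\bar w_i}.\tag{11}$$

Comparing them gives $\bar\theta\le8m\,(1+\ell/\log(1+\bar\theta))$. This is impossible if $\bar\theta>16m$. Hence $\log(1+\bar\theta)\le\ell$, and (10) and (11) imply

$$\big[g_\lambda(\bar u)-g_*\big]+\big[g_*-g_{\bar w}(\bar u)\big]+\beta\sum_i\frac{\lambda_i}{\bar w_i}\le\frac\Gamma4.\tag{12}$$

All three terms on the left are nonnegative.

Equation (10) also gives $\bar t\le g_*+\Gamma/8$. Therefore $g_i(\bar u)\le g_*+\Gamma/8+\sigma_i/8$ for all $i$. By (B),

$$\bar u\in X:=\{u\in Y:\|u-c\|_G\le20\}.\tag{13}$$

*Part 3: preservation of (A) and (B).* Expanding (5) at $c^+$ and $\bar u$, and substituting $v=h_i'(s)$ in the remainders, gives

$$\Psi(c^+)-\Psi(\bar u)=g_{\bar w}(c^+)-g_{\bar w}(\bar u)+\sum_i\int_{\bar w_i}^{w_i}(v-\bar w_i)s_i'(v)\,dv.$$

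The first difference on the right is nonnegative. Since $s_i'(v)\ge\beta/v^2$, the $i$th integral is at least $\beta(\zeta_i-1-\log\zeta_i)\ge0$, where $\zeta_i=\bar w_i/w_i$. The convex function $\zeta-1-\log\zeta$ exceeds $1/50$ at $4/5$ and at $5/4$. Thus (9) implies

$$\tfrac45\le\bar w_i/w_i\le\tfrac54,\qquad g_{\bar w}(c^+)-g_{\bar w}(\bar u)\le\beta/50.\tag{14}$$

By (12) and (14), $\lambda^\top\sigma^+\le5\Gamma/16+\Gamma/8\le\Gamma^+$. Also $\sigma_i^+\ge\Gamma^+/4$. This proves (A) for the next stage.

For (B), let $u\in Y$ satisfy $g_i(u)\le g_*+\Gamma^+ +\sigma_i^+$ for all $i$. By (12) and (14),

$$g_{\bar w}(u)-g_{\bar w}(\bar u)\le\frac\Gamma4+\frac\Gamma2+\frac{5\Gamma}{32}+\frac\Gamma8\le2\Gamma .$$

The same bound holds at $c^+$.

Put $A=H(c^+,\bar w)+\alpha\,\mathrm{Id}$. For $x\in Y$, we have both $H(x,\bar w)\succeq0$ and $H(x,\bar w)\succeq H(c^+,\bar w)-\alpha\,\mathrm{Id}$. Averaging these inequalities gives $\nabla^2g_{\bar w}(x)\succeq A/2$. Consequently $\|u-\bar u\|_A^2$ and $\|c^+-\bar u\|_A^2$ are at most $8\Gamma$, so $\|u-c^+\|_A^2\le32\Gamma$.

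Finally, $1/(m\sigma_i^+)\le8w_i/\Gamma\le10\bar w_i/\Gamma$. The next matrix therefore satisfies $G^+\preceq10A/\Gamma$. Hence $\|u-c^+\|_{G^+}^2\le320<20^2$, which proves (B).

*Part 4: the cost of a stage.* Choose a prime $p$ with $m^{1/7}\le p\le4m^{1/7}$. Assign to the indices $i\in I$ distinct polynomials $\pi_i$ of degree at most $6$ over $\mathbb F_p$. With $p^2$ evaluations, obtain

$$Z_{a,b}=\sum_{j:\ \pi_j(a)=b}\frac{\nabla^2f_j(c)}{\sigma_j},\qquad a,b\in\mathbb F_p .$$

Summing over $b$ for one fixed $a$ determines $G$. Define

$$U_i=\frac{\sigma_i}p\sum_{a\in\mathbb F_p}Z_{a,\pi_i(a)}.$$

Two of the polynomials agree at no more than six points, and all Hessians are positive semidefinite. Hence

$$0\preceq U_i-\nabla^2f_i(c)\preceq\frac{6m}p\,\sigma_iG .$$

For $x\in Y$, property (A) gives $\pm(\nabla^2f_i(x)-\nabla^2f_i(c))\preceq\alpha\,\mathrm{Id}\preceq4\sigma_iG$. Put $\kappa=6m/p+4$. For every $x\in Y$ and $w\in\Lambda$, the true Hessians at $x$ then solve the semidefinite system

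$$B_i\succeq0,\qquad\sum_iw_iB_i=H(x,w),\qquad-\kappa\sigma_iG\preceq B_i-U_i\preceq\kappa\sigma_iG\quad(i\in I).\tag{15}$$

Once $H(x,w)$ is known, a solution can be found without further evaluations. Every solution satisfies

$$|d^\top(B_i-\nabla^2f_i(x))d|\le2\kappa\sigma_i\|d\|_G^2.\tag{16}$$

Apply Algorithm 2.1 to $\Psi$ on the set $X$ in (13), with $R=40$ and $N=\lceil50(\kappa\ell)^{1/3}\rceil$. Start from $c$ with $\eta=M'\rho$, and halve $\eta$ until it is at most $\beta/50$. By (13), this achieves (9).

Each trust region has $G$-diameter at most $80N^{-3/2}$. On it, the right side of (16) is at most $12800\,\kappa\sigma_i/N^3\le\tau_i$. Solutions of (15) are therefore admissible. Each trust region also lies in $Y$, and the known quadratic part of its objective has Hessian at least $\alpha\,\mathrm{Id}$. Thus Lemma 2.3 applies, starting from a gap of at most $M'\rho$.

Since $\kappa\le10m^{6/7}$, we have $N=\mathcal O(m^{2/7}\ell^{1/3})$. A stage costs

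$$\mathcal O\big(p^2+N\log^2(m+M'\rho/\Gamma)\big)$$

evaluations.

*Part 5: termination.* By (8) and (12), $\|\bar u-u_*\|^2\le\Gamma/(2\alpha)$. By (9) and strong convexity, $\|c^+-\bar u\|^2\le\Gamma/(200\alpha)$. Hence

$$\max_ig_i(c^+)-g_*\le M'\sqrt{\Gamma/\alpha}.$$

Stop after the first stage with $\Gamma\le\alpha\delta^2/M'^2$. The number of stages, and each logarithm in Part 4, is at most a constant multiple of the logarithm in the statement. ∎

**Theorem 3.2** *Let Assumptions 2.1 and 2.2 hold. A deterministic method finds $x$ with $\phi(x)-\phi_*\le\epsilon$ in $\tilde{\mathcal O}(m^{2/7}(1+K_2)^{2/7})$ evaluations. For convex quadratic objectives, $\tilde{\mathcal O}(m^{2/7})$ evaluations suffice.*

**Proof.** Again assume $\epsilon<MD$. Use Algorithm 2.1 with $\Psi=\phi$, $G=\mathrm{Id}$, $X=B(x_0;D)$, $R=2D$ and $N=\lceil(1+64K_2)^{2/7}\rceil$. Start with $\eta=MD$, and halve it until $\eta\le\epsilon$.

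Every cycle has $\eta>\epsilon$, so $2L_2\Delta\le\alpha$. Proposition 3.1 implements Step 1 with

$$Y=X_y,\qquad\rho=2\Delta,\qquad r=\tfrac\alpha2\|\cdot-y\|^2,\qquad M'=M+\alpha\Delta .$$

The ratios in its logarithm are polynomially bounded in $N$ and $MD/\epsilon$. It is called $\mathcal O(N\log(2MD/\epsilon))$ times. For quadratics, take $L_2=0$. ∎

**Remark 3.1** Consider a convex quadratically constrained quadratic program, $\min\{c_0(x):c_j(x)\le0,\ j\le m\}$. Suppose it has a solution within distance $D$ of $x_0$, and a Lagrange multiplier of $\ell_1$-norm at most $\gamma-1$. Apply Theorem 3.2 to the objectives $c_0$ and $c_0+\gamma c_j$. Their maximum is at least $c_*+\max_j c_j(x)_+$, where $c_*$ is the optimal value, and it equals $c_*$ at a solution. Thus $\tilde{\mathcal O}(m^{2/7})$ evaluations give objective error and constraint violation at most $\epsilon$. The parameter $\gamma$ enters only through logarithms.

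## 4 WCC under strong convexity and for Pareto criticality

For $0<\mu\le L_1$, define

$$\mathcal C(\mu)=\min\Big\{\Big(\frac{L_1}\mu\Big)^{1/3}+\Big(\frac{L_2D}\mu\Big)^{2/7},\ m^{2/7}\Big(1+\frac{L_2D}\mu\Big)^{2/7}\Big\}.$$

**Theorem 4.1** *Let Assumptions 2.1 and 2.2 hold, and let every $f_i$ be strongly convex with known modulus $\mu$. A deterministic method finds $x$ with $\phi(x)-\phi_*\le\epsilon$ in $\tilde{\mathcal O}(\mathcal C(\mu))$ evaluations.*

**Proof.** Put $D_j=2^{-j}D$. From a point within $D_j$ of $x_*$, apply the better of Theorems 3.1 and 3.2 with tolerance $\mu D_j^2/8$. Strong convexity places the output within $D_{j+1}$ of $x_*$. In this call, $K_1=8L_1/\mu$, $K_2\le8L_2D/\mu$, and the gradient bound is at most $2M$. The tolerance falls below $\epsilon$ after $\mathcal O(\log(2+\mu D^2/\epsilon))$ calls. ∎

Descent methods for (2), including TRMP, remain in the initial level set. We accordingly look for a point satisfying

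$$\omega(x)\le\epsilon\qquad\text{and}\qquad\phi(x)\le\phi(x_0).\tag{17}$$

If the objectives are normalized by $f_i(x_0)=0$, the second condition says that no objective has become worse.

**Corollary 4.1** *Let Assumptions 2.1 and 2.2 hold, and let $\epsilon\le L_1D$. A deterministic method finds a point satisfying (17) in*

$$\tilde{\mathcal O}\Big(\min\Big\{\Big(\frac{L_1D}\epsilon\Big)^{1/3}+\Big(\frac{L_2D^2}\epsilon\Big)^{2/7},\ m^{2/7}\Big(1+\frac{L_2D^2}\epsilon\Big)^{2/7}\Big\}\Big)$$

*evaluations. If every $f_i$ is strongly convex with known modulus $\mu$, then $\tilde{\mathcal O}(\mathcal C(\mu))$ evaluations suffice.*

**Proof.** Put $\zeta=\epsilon/(2L_1)$. In the strongly convex case, use Theorem 4.1 with tolerance $\mu\zeta^2/2$. Return whichever of its output and $x_0$ has the smaller value of $\phi$. This point is within $\zeta$ of $x_*$. Since $\omega(x_*)=0$ and $\omega$ is $L_1$-Lipschitz, it satisfies (17).

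In the convex case, apply the same procedure to $f_i+\frac\mu2\|\cdot-x_0\|^2$ with $\mu=\epsilon/(2D)$. Let $x_\mu$ minimize the regularized maximum. Comparison with $x_*$ gives $\|x_\mu-x_0\|\le D$. Optimality gives $\mu(x_0-x_\mu)\in\partial\phi(x_\mu)$, so $\omega(x_\mu)\le\epsilon/2$. The returned point is within $\zeta$ of $x_\mu$, and its regularized value is at most $\phi(x_0)$. Hence it satisfies (17). ∎

## 5 Lower complexity bounds

A deterministic method chooses each query, and its output, as a function of the previous answers. We impose no restriction on its steps, memory or computations.

The following lemma hides a large entry from $k$ linear measurements, at the price of many small entries. The factor $\sqrt k$ is the one familiar from deterministic sketching [22]. Here we also need each compensating entry to be bounded.

**Lemma 5.1** *Let $k,s$ be positive integers, let $w_1,\dots,w_k\in\mathbb R^m$, and let $E\subseteq I$ have at least $4ks$ elements. There are $i\in E$ and a vector $v$, supported in $E$ and orthogonal to $w_1,\dots,w_k$, such that*

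$$v_i=s,\qquad|v_j|\le1\quad(j\ne i),\qquad\sum_{j\ne i}|v_j|\le3s\sqrt k .$$

**Proof.** Choose uniformly at random an index $i\in E$ and disjoint sets $E_1,\dots,E_{2s}\subseteq E\setminus\{i\}$, each of size $2k-1$. Let $\Pi_l$ be the orthogonal projector onto the vectors that are supported in $E_l\cup\{i\}$ and orthogonal to $w_1,\dots,w_k$. Its trace is at least $k$.

Given the set $E_l\cup\{i\}$, the index $i$ is uniform in it. The expectation of $(\Pi_l)_{ii}$ is therefore at least $1/2$. For some choice, the vector $v'=\sum_l\Pi_le_i$ thus has $v_i'\ge s$.

Each summand has Euclidean norm at most $1$ and $\ell_1$-norm at most $\sqrt{2k}$. Their supports meet only at $i$. Take $v=sv'/v_i'$. ∎

**Theorem 5.1** *Let $L_1,D>0$, let $N$ be a positive integer, and put $T=10N$. Suppose that either*

*(a) $m\ge8T^{7/2}$ and $n\ge11N(5T)^m$, or*

*(b) $m\ge T^4$ and $n\ge11N$.*

*For every deterministic method making fewer than $N$ evaluations, there are quadratics $f_1,\dots,f_m$ on $\mathbb R^n$ with the following properties. They vanish at $x_0$, their Hessians have eigenvalues in $[L_1/(3T^3),L_1]$, and $\{\phi\le\phi(x_0)\}\subseteq B(x_0;D)$. The output $\bar x$ of the method satisfies*

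$$\phi(\bar x)-\phi_*>\frac{L_1D^2}{600\,T^3}.$$

*Moreover, if $\phi(\bar x)\le\phi(x_0)$, then $\omega(\bar x)>L_1D/(1200\,T^3)$.*

**Proof.** Translating and scaling, we may assume $x_0=0$, $L_1=3T^2$ and $D=2\sqrt T$. The required bounds become $1/50$ for the gap and $1/(200\sqrt T)$ for $\omega$.

We may assume that the method makes exactly $N-1$ queries $(x_t,w_t)$. Put $x_N=\bar x$ and $w_N=0$. We first treat case (a).

*The functions.* Let $\mathcal A=\{1/T,2/T,\dots,5\}^m$. Split $\mathbb R^n$ into orthogonal subspaces $\mathcal V_a$, $a\in\mathcal A$, each of dimension at least $N+T$. Let $A_i$ act on $\mathcal V_a$ as multiplication by $a_i$. These matrices are fixed in advance.

We will choose orthonormal vectors $u_1,\dots,u_T$ and vectors $v^1,\dots,v^T\in\mathbb R^m$. With $\xi_t=u_t^\top x$ and $\xi_{T+1}=0$, define

$$f_i(x)=\tfrac12x^\top A_ix+\tfrac12\sum_{t=1}^Tv_i^t(\xi_t-\xi_{t+1})^2-\xi_1.\tag{18}$$

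*The choices.* Each $v^t$ will have a distinguished index $i_t$. Define the *load* of an index $i$ as the sum of $|v_i^j|$ over the vectors already chosen with $i_j\ne i$. Put $v^0=0$. For $t=1,\dots,T$, after receiving $(x_t,w_t)$ if $t\le N$, proceed as follows.

1. Let $E$ consist of the indices that have load at most $1$ and have not been distinguished. Apply Lemma 5.1 with $k=N$ and $s=T^2$. This gives $i_t$ and a vector $v^t$ orthogonal to all weights received so far.
2. Let $a_i^t$ be the smallest multiple of $1/T$ such that
$$a_i^t\ge1/T+2(v_i^{t-1})_-+2(v_i^t)_-.\tag{19}$$
3. Choose a unit vector $u_t\in\mathcal V_{a^t}$ orthogonal to $u_1,\dots,u_{t-1}$ and to all points received so far.

The total load never exceeds $3T^3\sqrt N$. Hence $|E|\ge m-3T^{7/2}-T\ge4NT^2$, and the first step is possible. Every negative entry of $v^t$ is at least $-1$, so $a^t\in\mathcal A$. The dimension of $\mathcal V_{a^t}$ permits the third step.

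Each index is distinguished at most once, and its load never exceeds $2$. Thus

$$v_{i_t}^t=T^2,\qquad\sum_t|v_i^t|\le T^2+2,\qquad\sum_ta_i^t\le10.\tag{20}$$

*Consistency of the answers.* For $j\ge t$, we have $u_j^\top x_t=0$ and $w_t^\top v^j=0$. The terms with index $j\ge t$ in the sum in (18) therefore contribute nothing to $F(x_t)$, $J(x_t)$ or $H(x_t,w_t)$. The answer to query $t$ is determined by the $A_i$, by $v^1,\dots,v^{t-1}$ and by $u_1,\dots,u_t$. It can be given at time $t$, and it agrees with the final functions.

*Curvature.* The $u_t$ are orthonormal eigenvectors of $A_i-\mathrm{Id}/T\succeq0$. Hence

$$x^\top A_ix\ge\|x\|^2/T+\sum_t(a_i^t-1/T)\xi_t^2 .$$

Use (19) and $(\xi_t-\xi_{t+1})^2\le2\xi_t^2+2\xi_{t+1}^2$ to absorb the negative terms in (18). This gives

$$f_i(x)+\xi_1\ge\frac{\|x\|^2}{2T}+\frac12\sum_t(v_i^t)_+(\xi_t-\xi_{t+1})^2.\tag{21}$$

Thus $\nabla^2f_i\succeq\mathrm{Id}/T$. By (20), $\|\nabla^2f_i\|\le5+2(T^2+2)\le3T^2$.

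*The optimal value.* At $x=\sum_t\frac{T+1-t}{12T}u_t$, the bounds (20) give

$$f_i(x)\le\frac12\Big(\frac{10}{144}+\frac{T^2+2}{144T^2}\Big)-\frac1{12}\le-\frac1{24}$$

for all $i$. Hence $\phi_*\le-1/24$.

*The level set.* Suppose $\phi(x)\le0$. Applying (21) with $i=i_t$ gives

$$\|x\|^2\le2T\xi_1,\qquad|\xi_t-\xi_{t+1}|\le\sqrt{2\xi_1}/T\quad(t\le T).$$

If $\xi_{j+1}=0$, summing the first $j$ differences yields

$$\xi_1\le2j^2/T^2.\tag{22}$$

Taking $j=T$ shows that $\|x\|\le2\sqrt T=D$.

*The output.* If $\phi(\bar x)>0$, its gap exceeds $1/24$. Otherwise, since $u_N^\top\bar x=0$, inequality (22) gives $u_1^\top\bar x\le1/50$. By (21),

$$f_i(\bar x)-f_i(x_*)\ge\frac1{24}-\frac1{50}>\frac1{50}\qquad\text{for every }i.$$

This proves the bound on the gap. Also $\|\bar x-x_*\|\le4\sqrt T$. By convexity, every objective has directional derivative less than $-1/(200\sqrt T)$ at $\bar x$ along the unit vector pointing to $x_*$. Definition (4) gives the bound on $\omega$.

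In case (b), take $A_i=(5/T)\mathrm{Id}$ and $a_i^t=5/T$, and choose the $u_t$ in $\mathbb R^n$. Let $E$ consist of all indices not yet distinguished, so that $|E|\ge4NT^3$. Apply Lemma 5.1 with $s=T^3$, and divide the resulting vector by $T$. Its distinguished entry is $T^2$, and its other entries have size at most $1/T$. Thus (19) and (20) hold, and the rest of the proof is unchanged. ∎

For the last result we use two known bounds. For a single convex function satisfying Assumptions 2.1 and 2.2, every deterministic second-order method needs $\Omega(\min\{K_1^{1/2},K_2^{2/7}\})$ evaluations in sufficiently high dimension [12]. For any $m$, Nesterov's minimax method needs $\mathcal O(1+K_1^{1/2})$ evaluations [6, Section 2.3].

**Corollary 5.1** *For deterministic methods under Assumptions 2.1 and 2.2, in unrestricted dimension, the following worst-case numbers of evaluations are optimal up to the logarithmic factors in $\tilde{\mathcal O}$.*

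*(i) For convex quadratics and $K_1\ge1$, reaching $\phi(x)-\phi_*\le\epsilon$ takes $\min\{K_1^{1/3},m^{2/7}\}$.*

*(ii) For convex quadratics and $\epsilon\le L_1D$, reaching (17) takes $\min\{(L_1D/\epsilon)^{1/3},m^{2/7}\}$.*

*(iii) For $\mu$-strongly convex quadratics, both tasks take $\min\{(L_1/\mu)^{1/3},m^{2/7}\}$, provided that $\epsilon\le\mu D^2/200$ and $\epsilon\le\mu D/400$, respectively.*

*(iv) For general objectives with $K_1\ge1$ and $m\ge K_1^{7/6}$, reaching $\phi(x)-\phi_*\le\epsilon$ takes $K_1^{1/3}+\min\{K_1^{1/2},K_2^{2/7}\}$.*

**Proof.** The upper bounds follow from Sections 3 and 4, together with Nesterov's method in (iv).

For the lower bounds in (i)–(iii), use Theorem 5.1(a). Take the largest $N$ for which $8T^{7/2}\le m$ and, respectively,

$$600T^3\le K_1,\qquad1200T^3\le L_1D/\epsilon,\qquad3T^3\le L_1/\mu .$$

If there is no such $N$, the claimed order is bounded by an absolute constant. For (iv), combine (i) with the bound of [12] applied to $m$ identical objectives. ∎

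## 6 Conclusions

We have studied how much can be achieved with the single curvature matrix in a multiobjective trust-region model, taken to be a weighted Hessian. For deterministic methods in high dimension, with sufficiently many objectives and fixed smoothness constants, the optimal rate is $\epsilon^{-1/3}$ up to logarithms. For convex quadratics, high accuracy costs $m^{2/7}$ evaluations up to logarithms, and this exponent cannot be reduced in unrestricted dimension. Both statements also apply to approximate Pareto critical points in the initial level set.

Three questions remain open. The first is the joint dependence on $m$ and $K_2$ when $m<K_1^{7/6}$. The second is the exponent of $m$ for quadratics in dimension polynomial in $m$, which our results place between $1/4$ and $2/7$. The third is whether randomization can reduce either exponent.
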